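\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\dg}{\vect{d}}
\newcommand{\PP}{\vect{P}}
\newcommand{\est}{\hat{\vect{\pi}}_s}
\newcommand{\tru}{\vect{\pi}^L_s}
\newcommand{\res}[1]{\vect{r}^{(#1)}}
\newcommand{\header}[1]{\par\vspace{2mm}\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Flushing Based Analysis of Generalized Push\\ for Node Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized push estimates where a random walk ends when its stopping
probability changes from hop to hop. The main guarantee behind the Lemane
embedding method of Zhang, Xie, Wang, and Huang is that, with $L$ hops and
threshold $\delta$, generalized push takes $O(1/\delta)$ time and has
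degree-normalized error at most $L\delta$ on undirected graphs. The published
proof derives a formula for the error, checks it after every push, and bounds
it by reversing walks and summing an infinite series.

We give a short proof that needs no formula for the error. Pushing all leftover
residues makes the estimate exact. If the leftovers are first rounded up to
their thresholds, they become multiples of the degree vector, on which the walk
acts as the identity. The error is therefore at most their sum. The proof covers
every push order and all stopping probabilities, extends to Eulerian directed
graphs, and gives the constant $L$, which we show is optimal.
\end{abstract}

\section{Introduction}

Proximity estimation asks how strongly each node of a graph is tied to a given
source. It is the first stage of many node embedding methods, which collect the
estimates in a sparse matrix and factorize it. In Lemane~\cite{lemane}, the
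proximity is the end distribution of a random walk whose stopping probability
$\alpha_k$ at hop $k$ is learned from data. It is estimated by a local algorithm
called \emph{generalized push}.

The main theoretical result of~\cite{lemane} is the accuracy guarantee for this
algorithm (Theorem~3 there), together with its running time (Theorem~2). The
accuracy proof has three lemmas. One sums the stopping probabilities of an
infinite walk. One states that walks on undirected graphs are reversible. The
longest expresses the error through a kernel for each hop, and is verified by
induction over individual pushes. Yet the resulting bound, $L\delta$ times the
degree, mentions neither the kernels nor the stopping probabilities.

\header{Contribution.}
We prove both guarantees, for the unchanged algorithm, from first principles.
Our device is a \emph{flush}: an imaginary last pass that pushes everything the
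algorithm left behind. The error is what the flush adds. At most $L$ hops hold
any residue, and each holds at most $\delta\dg$, where $\dg$ is the degree
vector. After we round them up to $\delta\dg$, a step of the walk changes
nothing, so the flush can add no more than the total stock $L\delta\dg$.

The complete argument is Lemma~\ref{lem:flush} and the two short proofs after it
in Appendix~\ref{app:proofs}. Theorems~\ref{thm:trunc}--\ref{thm:embed} are
numbered as in~\cite{lemane}. The auxiliary Theorems~\ref{thm:trunc}
and~\ref{thm:embed} and the tightness result, Theorem~\ref{thm:tight}, are not
used in the main proof.

\section{Related Work}

Earlier analyses of local diffusion fall into two groups, and we borrow from
both.

\header{Invariant methods.}
Andersen, Chung, and Lang~\cite{acl} analyze push for a constant stopping
probability. They maintain that the error is the personalized PageRank (PPR) of
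the residue, and compare the residue with a multiple of the degree vector. That
comparison is the origin of our rounding step. For the heat kernel, Kloster and
Gleich~\cite{kg} keep one residue per hop and express the error through a block
linear system and a polynomial for each hop. Yang et al.~\cite[Lemma~1]{tea}
give a per-hop invariant for HK-Push. The algorithm and invariant
of~\cite{lemane} are its analogues for arbitrary stopping probabilities.

\header{Truncated walk methods.}
Spielman and Teng~\cite[Lemma~2.13]{st} show that deleting entries below
$\delta\dg$ after each step changes a $k$-step walk by at most $k\delta\dg$.
Kwok and Lau~\cite[Lemma~3.1]{kl} prove this by a one-line induction from the
stationarity of $\dg$. Theirs is the shortest related argument we know. It
concerns a single walk length, synchronous steps, and no stopping.

\header{Other methods.}
A flush is ordinary hop-by-hop propagation, as in~\cite[Algorithm~1]{agp},
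started from the leftover residues. Counting the total that leaves each site,
without regard to order, is familiar from sandpiles and
chip-firing~\cite{dhar,bls}. Wei and Yang~\cite{wy} and Cui, Wei, and
Yang~\cite{cwy} use imaginary pushes, run to convergence on an active set, to
design faster algorithms for a constant stopping probability. We claim none of
these ingredients as new. Our contribution is to combine them so that the error
never has to be computed.

\section{Flushing Framework}

Section~\ref{sec:prox} fixes the quantity to be estimated, and
Section~\ref{sec:flush} defines the two operations used in the proofs.

\subsection{Proximity Measure}\label{sec:prox}

Let $G$ be a graph on $n$ nodes with adjacency matrix $\vect{A}$, out-degree
vector $\dg$, and transition matrix $\PP=\operatorname{diag}(\dg)^{-1}\vect{A}$.
As in~\cite{lemane}, this presumes positive out-degrees. Vectors are rows,
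inequalities between them are entrywise, and $\vect{e}_s$ is the indicator
vector of node $s$.

Given stopping probabilities $\alpha_k\in[0,1]$, a walk reaches hop $k$ with
probability $q_k=\prod_{j<k}(1-\alpha_j)$. Fix an integer $L\ge1$. The
\emph{supervised PPR} matrix, its truncation, and the vector to be estimated are
\[
\vect{S}=\sum_{k=0}^{\infty}\alpha_kq_k\PP^k,\qquad
\vect{S}_L=\sum_{k=0}^{L}\alpha_kq_k\PP^k,\qquad
\tru=\vect{e}_s\vect{S}_L .
\]
The loss from truncation is bounded in the maximum absolute row sum norm.

\begin{theorem}\label{thm:trunc}
$\|\vect{S}-\vect{S}_L\|_\infty\le q_{L+1}\|\vect{S}\|_\infty$.
\end{theorem}

\noindent Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Push and Flush}\label{sec:flush}

A state consists of an estimate $\est$ and nonnegative residue vectors
$\res{0},\dots,\res{L}$. In the \emph{initial state}, $\res{0}=\vect{e}_s$ and
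all the other vectors are zero.

A \emph{push} of node $v$ at hop $k$ removes the amount $a=\res{k}(v)$ from that
entry. It adds $\alpha_ka$ to $\est(v)$, and adds $(1-\alpha_k)a/\dg(v)$ to
$\res{k+1}(u)$ for each out-neighbor $u$ of $v$. Anything sent to hop $L+1$ is
discarded.

A \emph{flush} pushes every node at hop $0$, then every node at hop $1$, and so
on. In vector form, it performs the following step for $k=0,\dots,L$:
\begin{equation}\label{eq:flush}
\est\leftarrow\est+\alpha_k\res{k},\qquad
\res{k+1}\leftarrow\res{k+1}+(1-\alpha_k)\res{k}\PP,\qquad
\res{k}\leftarrow\vect{0}.
\end{equation}
A flush leaves no residue. It occurs only in the analysis and is never executed.

\section{Generalized Push}

\subsection{Guarantees of the Algorithm}

Algorithm~\ref{alg:push} restates Algorithm~3 of~\cite{lemane}, with threshold
$\delta\in(0,1]$. Eligible pairs $(v,k)$ may be chosen in any order, and the
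same pair may be pushed many times.

\begin{algorithm}[ht]
\DontPrintSemicolon
Start from the initial state for source $s$\;
\While{some node $v$ and hop $0\le k\le L$ have $\res{k}(v)>\delta\,\dg(v)$}{
  push $v$ at hop $k$\;
}
\Return $\est$\;
\caption{Generalized push \cite{lemane}}\label{alg:push}
\end{algorithm}

As usual, entries are initialized on first use, and a pair joins a work list
when its residue crosses the threshold. A push of $v$ then takes $O(\dg(v))$
time. Let $\alpha_{\min}=\min\{\alpha_1,\dots,\alpha_L\}$.

\begin{theorem}\label{thm:time}
On directed and undirected graphs, Algorithm~\ref{alg:push} stops within
$O(\tau/\delta)$ time, where
$\tau=\sum_{k=0}^Lq_k\le\min\{L+1,\;1+1/\alpha_{\min}\}$.
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
Let $G$ be undirected or, more generally, let each node have equal in-degree and
out-degree. Then the output of Algorithm~\ref{alg:push} satisfies
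\[
0\le\frac{\tru(u)-\est(u)}{\dg(u)}\le L\delta
\qquad\text{for every node }u.
\]
\end{theorem}

Both $L$ and $\alpha_{\min}$ are regarded as constants in~\cite{lemane}. Either
convention alone turns Theorem~\ref{thm:time} into the $O(1/\delta)$ bound stated
there.

\header{Remark.}
The last display in the published proof of Theorem~\ref{thm:main} sums $\delta$
over the hops $0,\dots,L$, so as written it gives $(L+1)\delta$. Our proof
obtains the stated $L\delta$. The convention $L\ge1$ is necessary: for $L=0$ and
$\delta=1$, no push occurs and the error at $s$ is $\alpha_0$.

\subsection{Consequence for the Embedding}

Lemane runs Algorithm~\ref{alg:push} from every node of $G$ and of its
transpose, and keeps the estimates above $\delta$. It adds the first resulting
matrix to the transpose of the second, and applies $x\mapsto\log(x/\delta)$ to
the nonzero entries. Call the result $\vect{M}$.

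To factorize $\vect{M}$ in dimension $\kappa$, the analysis in~\cite{lemane}
uses the routine of Clarkson and Woodruff~\cite[Theorem~47]{cw}. Given an
$n\times n$ matrix $\vect{M}$, this routine takes
$O(\operatorname{nnz}(\vect{M}))+T$ time, where
$T=\tilde O(n\kappa^2\epsilon^{-4}+\kappa^3\epsilon^{-5})$. It returns
$n\times\kappa$ matrices $\vect{U},\vect{V}$ and a diagonal matrix
$\vect{\Sigma}$, which we may take nonnegative, such that with probability at
least $9/10$,
\begin{equation}\label{eq:cw}
\|\vect{M}-\vect{U}\vect{\Sigma}\vect{V}^\top\|_F
\le(1+\epsilon)\min_{\operatorname{rank}\vect{B}\le\kappa}
\|\vect{M}-\vect{B}\|_F .
\end{equation}

\begin{theorem}\label{thm:embed}
The matrix $\vect{M}$ has at most $2n/\delta$ nonzero entries. The embeddings
$\vect{X}=\vect{U}\sqrt{\vect{\Sigma}}$ and
$\vect{Y}=\vect{V}\sqrt{\vect{\Sigma}}$ are computed in $O(n\tau/\delta)+T$
time, and with probability at least $9/10$ the product $\vect{X}\vect{Y}^\top$
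meets the bound~\eqref{eq:cw}.
\end{theorem}

The statement in~\cite{lemane} abbreviates $T$ to $O(n\kappa^2/\epsilon^4)$. We
keep the logarithmic factors, the second term, and the failure probability of the
routine, and we claim no simplification of the routine itself.

\section{Comparison and Tightness}

\header{Comparison with invariant methods.}
An invariant proof defines a kernel for each hop, checks that a push preserves an
identity involving the kernels, and bounds each kernel. Using stationarity in
place of reversibility shortens the last step but leaves the first two. Our proof
has no kernels, no reversal of walks, and no infinite series. Its only induction
unrolls the recurrence that defines the walk.

\header{Comparison with truncated walk methods.}
Once adapted to arbitrary push orders, the induction of~\cite{st,kl} bounds the
mass missing at hop $k$ by $k\delta\dg$. Summing over hops gives normalized error
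$\delta\sum_kk\alpha_k$, which can be of order $L^2\delta$. To reach $L\delta$,
one carries the factors $1-\alpha_k$ through the induction and then telescopes.
Rounding all hops at once removes both the error recurrence and the summation.
We use only that $\alpha_k$ and $1-\alpha_k$ are nonnegative and add to one.

\header{Tightness.}
Although the rounding looks wasteful, it loses nothing in the worst case.

\begin{theorem}\label{thm:tight}
For every $L\ge1$ and $c<L$, there is an instance on a simple undirected graph
with a node $u$ such that $\tru(u)-\est(u)>c\,\delta\,\dg(u)$ under every push
order.
\end{theorem}

\section{Conclusion}

Completing a run of generalized push by a flush yields both of its guarantees.
The completed run moves total mass $\tau$, which bounds the work. The flush has
at most $L\delta\dg$ to distribute, which bounds the error.

\appendix
\section{Proofs}\label{app:proofs}

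\header{Proof of Theorem~\ref{thm:trunc}.}
Let $q_\infty=\lim_kq_k$. Each $\PP^k$ is row-stochastic and
$\alpha_kq_k=q_k-q_{k+1}$. Hence the nonnegative matrices $\vect{S}$ and
$\vect{S}-\vect{S}_L$ have all row sums equal to $1-q_\infty$ and
$q_{L+1}-q_\infty$, respectively. The latter is at most $q_{L+1}(1-q_\infty)$.
\qed

\header{Proof of Theorem~\ref{thm:time}.}
This proof and the next share one observation.

\begin{lemma}\label{lem:flush}
From the initial state, perform any finite sequence of pushes and then a flush.
The total amount pushed at hop $k$ is $q_k$, and the final estimate is $\tru$.
\end{lemma}

\begin{proof}
Let $\vect{x}_k(v)$ be the total amount pushed from $v$ at hop $k$. No residue
remains, so what left each hop equals what entered it: $\vect{x}_0=\vect{e}_s$
and $\vect{x}_{k+1}=(1-\alpha_k)\vect{x}_k\PP$ for $k<L$. Thus
$\vect{x}_k=q_k\vect{e}_s\PP^k$. Its entries sum to $q_k$, and the final
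estimate is $\sum_{k=0}^L\alpha_k\vect{x}_k=\tru$.
\end{proof}

By the lemma, any finite prefix of a run pushes a total amount of at most $\tau$.
Each push of a node $v$ by the algorithm moves more than $\delta\dg(v)$ and costs
$O(\dg(v))$. So the run stops within $O(\tau/\delta)$ time. The bounds on $\tau$
follow from $q_0=1$ and $q_k\le(1-\alpha_{\min})^{k-1}\le1$ for $1\le k\le L$.
\qed

\header{Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:flush}, the error $\tru-\est$ is what a flush would add to the
estimate once the algorithm has stopped. In particular, it is nonnegative.

At that moment each of the $L+1$ residue vectors is at most $\delta\dg$, and one
of them is zero: $\res{0}$ if any push took place, and $\res{1}$ otherwise. Raise
the other $L$ vectors to $\delta\dg$. All coefficients in~\eqref{eq:flush} are
nonnegative, so this cannot decrease what the flush adds.

The residues are now multiples of $\dg$ with sum $L\delta\dg$. Moreover
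$\dg\PP=\dg$, because $(\dg\PP)(u)$ is the in-degree of $u$. Each step of the
flush therefore just splits a multiple of $\dg$ into two nonnegative multiples of
$\dg$, adding one to the estimate and passing on the other. So the estimate
receives part of the stock $L\delta\dg$, and the rest is discarded. Hence
$\tru-\est\le L\delta\dg$. \qed

\header{Proof of Theorem~\ref{thm:embed}.}
By Theorem~\ref{thm:time}, the $2n$ runs and the scans of their sparse outputs
take $O(n\tau/\delta)$ time.\footnote{Nodes without out-edges, in $G$ or its
transpose, are harmless here. Give them zero rows in $\PP$. The total in
Lemma~\ref{lem:flush} becomes at most $q_k$, and the $O(1)$ cost of pushing such
a node is charged to the update that made its residue positive.} By
Lemma~\ref{lem:flush}, each output is at most the corresponding exact vector,
whose entries sum to at most $1$. Each run thus keeps at most $1/\delta$ entries,
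and $\operatorname{nnz}(\vect{M})\le2n/\delta$. The rest is the guarantee of the
factorization routine, since
$\vect{X}\vect{Y}^\top=\vect{U}\vect{\Sigma}\vect{V}^\top$. \qed

\header{Proof of Theorem~\ref{thm:tight}.}
Take $\alpha_0=\dots=\alpha_{L-1}=0$ and $\alpha_L=1$, so that
$\tru=\vect{e}_s\PP^L$. Fix an integer $b\ge3$ and put $D_k=2^{L-k}b$. Build a
tree rooted at $u$ with levels $V_L=\{u\},V_{L-1},\dots,V_0$. For $k\ge1$, join
each $v\in V_k$ to an extra node $s$ by a private path of length $k$, and give
$v$ as many children as make its degree $D_k$. It has at least $D_k-2$ children.
Set $\delta=1/(\dg(s)D_1)$. A walk from $s$ follows the private path to
$v\in V_k$ with probability $2^{1-k}/\dg(s)=\delta D_k$.

For $k\ge1$, a node $v\in V_k$ is at distance $k$ from $s$. A walk of length $k$
from $s$ to $v$ either is the private path or, when $k\ge2$, arrives through a
child of $v$. By induction on $k$, the node $v$ is never pushed at hop $k$: its
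children send it nothing at that hop, and its private path delivers at most its
threshold $\delta D_k$. Hence $\est(u)=0$.

By symmetry, $f_k=\PP^k(s,v)/(\delta D_k)$ is the same for all $v\in V_k$. We
have $f_1=1$. For $k\ge2$, each child contributes $\delta f_{k-1}$ to
$\PP^k(s,v)$, so $f_k\ge1+(1-2/b)f_{k-1}$. Therefore
\[
\frac{\tru(u)-\est(u)}{\delta\,\dg(u)}=f_L\ge\sum_{j=0}^{L-1}(1-2/b)^j ,
\]
which exceeds $c$ when $b$ is large enough. \qed

\end{document}
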